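# Abnormal extremals of two-dimensional control systems with constant curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fully nonlinear control systems $\dot q=f(q,u)$ on a closed connected surface, whose admissible velocities form strongly convex simple closed curves that need not surround the origin. We ask whether, when the control curvature is constant, the abnormal extremals can be removed by subtracting an infinitesimal symmetry from $f$. In negative curvature there are no abnormal extremals and the system is Riemannian. In zero curvature the system is locally of the form $\dot q=f(u)$, and they are removable. This extends Akbar-Zadeh's theorem for Finsler surfaces to drifts of any strength. In positive curvature, abnormal extremals, when present, are removable exactly when a nonzero symmetry exists. This holds whenever the extremal flow is not periodic. It fails for families of systems on the sphere with arbitrarily many parameters.

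**Keywords:** control curvature, abnormal extremal, feedback equivalence, wind Finsler structure.

**MSC2020:** 49K15; 53C24; 53C60; 93B27.

## 1 Introduction

All manifolds and maps are $C^\infty$, and $M$ is a closed connected surface.

The study of closed Finsler surfaces of constant curvature starts from a theorem of Akbar-Zadeh [2]: they are Riemannian if the curvature is negative, and locally Minkowskian if it vanishes. In positive curvature there are many examples, such as those of Katok [9], Bryant [5], and Lange and Mettler [10]. Their geodesic flows were classified by Bryant, Foulon, Ivanov, Matveev and Ziller [6]. In all these works the unit circles surround the origin.

Caponio, Javaloyes and Sánchez [7] dropped this requirement and called the resulting objects wind Finslerian structures. When the curves are ellipses, Javaloyes and Sánchez [8], extending [3], proved that constant curvature characterizes Riemannian metrics of constant curvature with a homothetic drift. On a closed surface such a drift is a Killing field.

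Here we restrict neither the shape of the ovals nor their position. A *regular system* is a control system
$$\dot q=f(q,u),\qquad q\in M,\quad u\in U_q, \tag{1.1}$$
where the $U_q$ are the fibres of a circle bundle and each *indicatrix* $u\mapsto f(q,u)$ is a simple closed curve with
$$\partial_uf\wedge\partial_u^2f\ne0 . \tag{1.2}$$
The control curvature $\kappa$ (see [1]) is defined along normal extremals. Serres [14] deduced from his microlocal normal forms that it extends smoothly to abnormal ones. It is then natural to ask what the curvature says about these extremals.

There is one obvious source of them. Call a vector field $K$ a *symmetry* if its flow preserves the family of indicatrices. Replacing $f$ by $f-K$ amounts to observing the system from a moving frame. This preserves the curvature, but can create or destroy abnormal extremals. We call the abnormal extremals *removable* if $f-K$ has none for some symmetry $K$. Our question is the following.

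> Are the abnormal extremals of a regular system with constant curvature on a closed surface always removable?

By [8], they are when the indicatrices are ellipses. Section 3 gives the general answer.

Theorem 3.1 says that for $\kappa<0$ the system is a hyperbolic metric. Theorem 3.3 says that for $\kappa=0$ it is locally of the form $\dot q=f(u)$, so the answer is yes. Both statements fail locally; see Example 3.2 and [15].

For $\kappa>0$, Theorem 3.4 shows that $M$ is covered by the sphere and describes the region filled by abnormal trajectories. Theorem 3.5 shows that the existence of a single nonzero symmetry already makes them removable. Theorem 3.6 shows that the answer is nevertheless no in general: every rotating round sphere of rational angular velocity $w\ge1$ has deformations of curvature one whose abnormal extremals are not removable. We do not classify all such systems.

## 2 Preliminaries

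### 2.1 Extremals and automorphisms

Let $\Pi:T_0^*M\to M$ be the cotangent bundle without its zero section, $s$ the Liouville form, $\sigma=ds$, and $E=p\,\partial_p$ the Euler field. A function or vector field $A$ has *degree* $d$ if $L_EA=d\cdot A$. Let $B_q\subset T_qM$ be the convex body bounded by the indicatrix. The Hamiltonian of the Pontryagin Maximum Principle is
$$h(p)=\max_{v\in B_q}\langle p,v\rangle .$$
It is smooth and of degree one, and the maximum is attained at $v=h_p$. In polar coordinates on a fibre write $h=r\eta(\theta)$. By (1.2),
$$h_{pp}=r\rho\,d\theta^2,\qquad \rho=\eta+\eta''>0 .$$

Extremals are the trajectories of $\vec h=h_p\partial_q-h_q\partial_p$. They are *abnormal* if $h=0$ and *normal* otherwise. A fibre contains zero, one or two abnormal rays, according as the origin lies inside, on or outside the indicatrix. Thus normal covectors are dense. There are no abnormal extremals exactly when $h>0$, that is, when the system is a Finsler metric.

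The field $\vec h$ is complete and preserves $s$ and $E$. A dot denotes the Lie derivative along $\vec h$. Since $h$ is conserved and $|h|\le C|p|$, we have:
$$\text{a smooth function of degree}\le0\text{ is bounded along each normal extremal.} \tag{2.1}$$

Let $W(q)$ be the centroid of $B_q$. The mean of $\langle p,v-W(q)\rangle^2$ over $v\in B_q$ is the dual of a Riemannian metric $g$. Up to a constant, it is the Binet–Legendre metric [13] of $B_q-W(q)$. Both $W$ and $g$ are feedback invariants. The group $G$ of diffeomorphisms preserving the family of indicatrices is closed in the isometry group of $g$, so it is a compact Lie group.

In the computations below we assume $M$ oriented, passing to a double cover if necessary.

### 2.2 A vertical field that does not depend on the drift

The vertical field used in [1, 14] lives on the levels $h=\pm1$. We replace it by one that depends only on $h_{pp}$. Divergences refer to the volume $\sigma\wedge\sigma$, so that $\operatorname{div}E=2$.

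**Lemma 2.1.** *There is a unique divergence-free vertical field $V$ of degree $-1/2$ on $T_0^*M$ that turns counterclockwise and satisfies $h_{pp}(V,V)=1$. Its orbits $p(\tau)$ are closed curves meeting each ray of their fibre once. There is a function $T$ of degree $-1$, positive somewhere on each orbit, such that*
$$p''=-Tp,\qquad V^2h=1-Th . \tag{2.2}$$

*Proof.* Put $\Psi=\frac23r^{3/2}\rho^{-1/2}$ and $V=r^{-1}(\Psi_r\partial_\theta-\Psi_\theta\partial_r)$. This field has the required properties, and its orbits are the level curves of $\Psi$. Any other candidate is $V+\beta E$ with $\beta$ of degree $-1/2$. Since $\operatorname{div}(\beta E)=\frac32\beta$, the field is unique, hence globally defined.

Along an orbit, $p\wedge p'=\frac32\Psi$ is constant, so $p''=-Tp$ for some function $T$. The identity $\oint T|p|^2d\tau=\oint|p'|^2d\tau$ shows that $T>0$ somewhere. Finally, $V^2h=h_{pp}(p',p')+\langle p'',h_p\rangle=1-Th$. ∎

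Up to a positive factor, $T$ is the equi-affine curvature of the indicatrix. We set
$$y=Vh=\langle p',h_p\rangle,\qquad H=\dot V .$$
The velocity $h_p$ vanishes exactly where $h=y=0$.

### 2.3 The curvature

**Lemma 2.2.** *The control curvature extends to a smooth function $\kappa$ of degree zero on $T_0^*M$, and*
$$\ddot V+\kappa V=\tfrac23(V\kappa)E .$$

*Proof.* We have $\Pi_*H=-h_{pp}V$, so $\sigma(V,H)=-1$. Differentiating this identity and $s(V)=0$ gives $\sigma(V,\ddot V)=0$ and $\sigma(E,\ddot V)=s(\ddot V)=0$. The vertical planes are Lagrangian, so $\ddot V=-\kappa V+\beta E$ for smooth functions $\kappa,\beta$ of degrees $0$ and $-1/2$. Brackets of divergence-free fields are divergence-free, whence $V\kappa=\frac32\beta$.

It remains to identify $\kappa$. The field $v=V-(y/h)E$ is tangent to the level $h=\pm1$ and satisfies $h_{pp}(v,v)=1$. Differentiating $h$ twice along its orbits gives $p''=\mp p+bp'$ for some function $b$. This is the normalization of the vertical field in [14, Section 2.3]. The field $\ddot v+\kappa v$ is a multiple of $E$ tangent to the level, so it vanishes. Thus $[\vec h,[v,\vec h]]=\kappa v$, which is the definition of the control curvature. ∎

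For constant $\kappa$ we obtain, on all of $T_0^*M$,
$$\dot V=H,\qquad \dot H=-\kappa V,\qquad \ddot y=-\kappa y . \tag{2.3}$$

If $K$ is a symmetry and $k=\langle p,K\rangle$, then $f-K$ has Hamiltonian $h-k$ and the same field $V$. Since $\vec k$ commutes with $\vec h$ and $V$, it also has the same curvature.

## 3 Systems of constant curvature

### 3.1 Negative case

Akbar-Zadeh's proof applies the equation $\ddot y=-\kappa y$ to the Cartan scalar, which is a constant multiple of $y$ on $\{h=1\}$ and is bounded when this level is compact. Once an indicatrix leaves the origin outside, $y$ is unbounded on that level. We therefore apply his idea first to the affine curvature.

Let $\kappa\le0$ be constant and put $z=V^2h=1-Th$. By (2.3),
$$\dot z=(HV+VH)h,\qquad \ddot z=2H^2h-2\kappa z,\qquad \dddot z=-4\kappa\dot z .$$
Solutions of the last equation that are bounded on $\mathbb R$ are constant. As $z$ has degree zero, (2.1) and the density of normal covectors give
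$$\dot z=0,\qquad \dot T=0\qquad\text{on }T_0^*M . \tag{3.1}$$

Let $\Omega=\{T\ne0\}$, a nonempty open invariant set. Since $|T|\le C/|p|$ and $T$ is conserved, $|p|$ is bounded along each extremal in $\Omega$. The function $y$ has degree $1/2$, so
$$y\text{ is bounded along each extremal in }\Omega . \tag{3.2}$$

Suppose now that $\kappa<0$. By (2.3) and (3.2), $y=0$ on $\Omega$. Hence $1-Th=Vy=0$ on $\Omega$, and $\Omega=\{Th=1\}$ is closed as well as open. So $Th=1$ and $y=0$ everywhere.

In particular $h$ has no zeros, and so $h>0$. Both $h$ and $T=1/h$ are constant on the orbits of $V$. By (2.2), the level curves of $h$ are ellipses centred at the origin. This proves our first result.

**Theorem 3.1.** *A regular system of constant curvature $\kappa<0$ on a closed connected surface has no abnormal extremals. Its indicatrices are the unit circles of a Riemannian metric of Gaussian curvature $\kappa$.*

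**Example 3.2.** Compactness is needed. For any strongly convex oval $\gamma$, consider $\dot q=q+\gamma(u)$ on $\mathbb R^2$, which extends a Funk-type metric beyond its domain. It has abnormal extremals. Here $H=\frac12V+H_0$ with $H_0=-(h_{pp}V)\partial_q$, and $\dot H_0=-\frac12H_0$. Thus $\kappa=-1/4$.

### 3.2 Flat case

Let $\kappa=0$ and $Z=[V,H]$. Then $\dot H=\dot Z=0$ and $s(Z)=-\sigma(V,H)=1$. We shall show that $H$ and $Z$ span a flat linear connection preserving $h$.

*The brackets.* Along an orbit of $V$, the vector $\Pi_*H$ is determined by $\langle p,\Pi_*H\rangle=0$ and $\langle p',\Pi_*H\rangle=-1$. Since $p\wedge p'$ is constant, $\Pi_*H=Ap$ for a fixed linear isomorphism $A$. Hence $\Pi_*Z=Ap'$ and $\Pi_*[V,Z]=-TAp$. So $H$ and $Z$ project to a basis of $T_qM$, and for some functions $a,b$,
$$[V,Z]=-TH+aV+bE .$$
Differentiating along $\vec h$ and using (3.1), we get
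$$[H,Z]=aH+\dot aV+\dot bE .$$
Both brackets lie in $\ker s$, so $\sigma(V,Z)=\sigma(H,Z)=0$. Therefore
$$0=d\sigma(V,H,Z)=\sigma([V,Z],H)-\sigma([H,Z],V)=-2a .$$
The function $b$ has degree $-3/2$, so taking the divergence of $[V,Z]$ gives $b=2HT$.

Along an extremal, $VT$ is an affine function of time with slope $HT$. By (2.1) and density, $HT=0$. Then $V^2T$ is affine in time with slope $HVT$, so $HVT=0$ for the same reason. We conclude that
$$[V,H]=Z,\qquad [V,Z]=-TH,\qquad [H,Z]=0,\qquad HT=ZT=0 . \tag{3.3}$$

*Invariance of $h$.* Put $y_1=\dot y=Hh$. The identity $\dot z=0$ reads $Hy=-Vy_1$. Consequently
$$Zh=2Vy_1,\qquad Zy=VHy-H(1-Th)=-V^2y_1+Ty_1 .$$
Applying $[V,Z]=-TH$ to $h$ gives $3V^2y_1=0$. So $y_1$ is constant on each closed orbit of $V$. Each such orbit meets $\Omega$, where $y_1=0$ by (2.3) and (3.2). Hence $Hh=Zh=0$ everywhere.

*Coordinates.* The distribution spanned by $H$ and $Z$ is transverse to the fibres, integrable, Lagrangian, and invariant under $E$ and $V$. It defines a positively homogeneous parallel transport between fibres, locally independent of the path, which preserves $V$, $T$ and $h$.

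This transport sends an orbit $p(\tau)$ of $V$ to another solution of the same linear equation $p''=-T(\tau)p$. It therefore agrees on that orbit with a linear map, and by homogeneity it is linear.

Over a disc in $M$, the parallel one-forms thus make up a two-dimensional vector space. They are closed, because their graphs are Lagrangian. A basis $dq_1,dq_2$ gives local coordinates in which $h$ does not depend on $q$. In these coordinates $W$ is constant, and we obtain the following theorem.

**Theorem 3.3.** *A regular system of zero curvature on a closed connected surface is feedback equivalent, near every point of the surface, to a system $\dot q=f(u)$. The centroid field $W$ is a symmetry, and $f-W$ is a locally Minkowskian Finsler metric. In particular the abnormal extremals are removable.*

### 3.3 Positive case

After rescaling time we may take $\kappa=1$. By (2.3),
$$(e^{t\vec h})^*V=\cos t\,V+\sin t\,H . \tag{3.4}$$
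So $e^{\pi\vec h}$ sends $V$ to $-V$, and it preserves $E$, $s$ and $h$. It is therefore the cotangent lift of an automorphism $\psi\in G$, which reverses orientation if $M$ is oriented. For Finsler metrics this map is classical, and we use it together with the compactness of $G$ as in [6, Section 2].

The universal cover $\tilde M$ cannot be a plane. Otherwise an orbit of $V$ would generate $\pi_1(T_0^*\tilde M)=\mathbb Z$, and $e^{\pi\vec h}$, which is isotopic to the identity, would reverse it. Hence $M$ is $S^2$ or $\mathbb RP^2$.

Let $M=S^2$, and let $\mathcal A\subset M$ be the union of the abnormal trajectories. It consists of the open set $\mathcal S$ where $0\notin B_q$ and the closed set $\Gamma$ where $0\in\partial B_q$. Over a point of $\mathcal S$ there are two abnormal rays, on which $y$ has opposite signs. Over a point of $\Gamma$ there is one, on which $y=0$. Split $\Gamma=\Gamma_+\cup\Gamma_-\cup\Gamma_0$ according to the sign of $\dot y$ on that ray.

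Consider first a covector $p$ with $h=y=\dot y=0$. The function
$$\mathcal N(p)=\int_0^\pi|e^{t\vec h}p|_g\,dt$$
is a positive first integral of degree one, because $\psi$ is an isometry. Since $s(\vec{\mathcal N})=\mathcal N>0$, the fields $E,V,H,\vec{\mathcal N}$ form a frame. They all annihilate $h$ at $p$, so $p$ is a critical point of $h$.

The flows of $E$ and $\vec{\mathcal N}$ sweep out a surface of critical zeros of $h$ through $p$, which projects to a smooth arc in $M$. The Hessian of $h$ at $p$ is invariant under the linearized extremal flow and takes the value $V^2h=1$ on $V$. By (3.4) it is positive definite on the transverse plane spanned by $V$ and $H$. So $h>0$ near $p$ off that surface. It follows that $\Gamma_0$ is a finite union of smooth circles, each of which is a component of $\mathcal A$ and is fixed pointwise by $\psi$.

In particular $\Gamma_\pm$ are compact. They are smooth curves, since over them $Vh=0$, $Hh\ne0$ and $Vy=1$. Along a nonconstant abnormal extremal, $y$ is a nonzero multiple of some $\sin(t-t_0)$. Following abnormal extremals from $\Gamma_+$ thus gives a continuous bijection, hence a homeomorphism,
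$$\Gamma_+\times[0,\pi]\to\Gamma_+\cup\mathcal S\cup\Gamma_- .$$
The remaining components of $\mathcal A$ are therefore annuli, and $\psi$ exchanges the two boundary circles of each.

In both cases, $\psi$ preserves each component of $\mathcal A$ and exchanges its two complementary discs. A second component would lie in one of these discs and could not be invariant. We have established the following.

**Theorem 3.4.** *A closed connected surface with a regular system of curvature one is $S^2$ or $\mathbb RP^2$. On $S^2$, the union of the abnormal trajectories is empty, a smooth circle of rest points, or a closed annulus. In the last case every abnormal trajectory travels back and forth between the two boundary circles, and each crossing takes time $\pi$.*

Suppose now that there is a nonzero symmetry, so that $G$ contains a circle. Lift its generator $K$ to $S^2$ if necessary. A nontrivial circle action on $S^2$ is conjugate to an action by rotations. After scaling $K$, we can thus choose spherical coordinates $(x,\varphi)$, $0<x<\pi$, with $K=\partial_\varphi$. Write $p=\xi\,dx+k\,d\varphi$. We show in three steps that $h-\beta k>0$ for some constant $\beta$.

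*Step 1: $h>0$ where $k=0$.* The function $k$ is conserved, so $Vk$ satisfies the same equation (2.3) as $y$ and vanishes somewhere on every extremal. If $k=Vk=0$, then $K=0$, so the extremal is at a pole. There the indicatrix is a circle centred at the origin, and $h>0$.

By compactness, there are constants $c_0,C>0$ such that, for the round norm,
$$h+C|k|\ge c_0|p| . \tag{3.5}$$

*Step 2: the reduced systems.* Let $h_\pm(x,\xi)$ be the restriction of $h$ to $k=\pm1$. It is strictly convex in $\xi$. By (3.5), it tends to $+\infty$ outside compact subsets of $(0,\pi)\times\mathbb R$. Let $m_\pm$ be its minimum.

Write $V=\alpha\partial_\xi+\alpha_1E$, so that $\alpha^2h_{\xi\xi}=1$. The function
$$\chi=k\,Vh-h\,Vk=k\alpha h_\xi$$
satisfies $\ddot\chi=-\chi$ along the Hamiltonian flow of $h_\pm$. At a critical point of $h_\pm$ we have $\partial_\xi\chi\neq0$, and linearizing $\ddot\chi=-\chi$ there gives $\det\operatorname{Hess}h_\pm=1$.

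So all critical points of the proper function $x\mapsto\min_\xi h_\pm$ are nondegenerate minima, and there is only one. Each level $h_\pm=e>m_\pm$ is then a closed curve on which $\chi$ vanishes exactly twice. Its period is therefore $2\pi$. The period is the derivative of the enclosed area with respect to $e$, so
$$\operatorname{area}\{h_\pm\le e\}=2\pi(e-m_\pm). \tag{3.6}$$

*Step 3: $m_++m_->0$.* Let $L(x,k)$ be the length of the chord $\{\xi:h(x,\xi,k)\le1\}$, and let $\Lambda(k)=\int_0^\pi L(x,k)\,dx$. For small $\delta>0$, homogeneity and (3.6) give
$$\Lambda(\pm\delta)=2\pi(1-\delta m_\pm).$$
By (3.5) and dominated convergence, $\Lambda(0)=2\pi$. We claim that, for small $\delta$ and all $x$,
$$L(x,\delta)+L(x,-\delta)\le2L(x,0).$$
This follows from the convexity of $\{h\le1\}$ when both chords on the left are nonempty. For small $\delta$, that is the case outside any fixed neighbourhood of the poles. Near a pole, $\{h\le1\}$ lies between two centred round discs of radii $r$ and $3r/2$. If one chord is empty there, the left side is at most $3r$ and the right side is at least $4r$. This proves the claim.

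Very close to the poles both chords are empty, so the inequality is strict. Integrating it gives $m_++m_->0$.

Any $\beta\in(-m_-,m_+)$ now gives $h-\beta k>0$. Finally, if the extremal flow is not periodic, then $\psi$ has infinite order in the compact Lie group $G$, so $\dim G>0$. This gives the next theorem.

**Theorem 3.5.** *Let a regular system of constant positive curvature on a closed connected surface have abnormal extremals. They are removable if and only if the system has a nonzero symmetry. This is the case whenever the extremal flow is not periodic.*

### 3.4 Abnormal extremals that cannot be removed

Let $R_t$ be the rotation of $\mathbb R^3$ by the angle $t$ about $e_3$. Fix a rational number $w\ge1$. We shall deform the rotating sphere
$$\dot q=u+w\,e_3\times q,\qquad q\in S^2,\quad u\perp q,\quad |u|=1, \tag{3.7}$$
which is Katok's example with a critical or strong wind.

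The deformed trajectories come from boundaries of holomorphic discs. The idea of attaching discs to a perturbed real projective plane is due to LeBrun and Mason [11, 12], and the role of a conic in curvature one to Bryant [5]. We use Bishop's equation [4], written in a rotating frame. No result of these papers is needed.

*The construction.* Fix $N\ge1$ and an integer $m\ge3$ such that $mw$ is an even integer. For small $\epsilon\in\mathbb R^N$ define, on $\mathbb R^3\setminus0$,
$$\phi=\sum_{j=1}^N\epsilon_j\phi_{jm},\qquad \phi_n(x)=\frac{x_3^{\,nw-n+1}\operatorname{Re}\big[(x_1+ix_2)^n\big]}{|x|^{nw}} .$$
This function is odd, positively homogeneous of degree one, and invariant under $R_{2\pi/m}$, hence under $R_{w\pi}$.

Let $\mathcal C=\{c\in\mathbb C^3\setminus0:c\cdot c=0\}$, where the product is bilinear. We identify $\mathcal U=\mathcal C/\mathbb R_+$ with the set of $c=a+ib$ with $a,b$ orthonormal. Let $\mathcal B_\pm$ be the Sobolev space of $H^1$ curves in $\mathbb R^3$ with $Y(t+\pi)=\pm Y(t)$. Let $\mathcal H$ be the Hilbert transform, $\mathcal He^{int}=-i\operatorname{sgn}(n)e^{int}$. Consider the equation
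$$Y+\mathcal H\big[\phi(R_{wt}Y(t))\big]e_3=\operatorname{Re}(ce^{-it}),\qquad Y\in\mathcal B_- . \tag{3.8}$$

On nowhere vanishing curves, the left side is a smooth map of $(Y,\epsilon)$ into $\mathcal B_-$, and it is the identity for $\epsilon=0$. We apply the implicit function theorem, uniformly on the compact set $\mathcal U$. For small $\epsilon$ it gives a unique solution $Y_c$ near $\operatorname{Re}(ce^{-it})$, depending smoothly on $(c,\epsilon)$. This solution extends to $c\in\mathcal C$ by homogeneity.

Let $X$ be the generator of the flow $\Phi_\tau c=e^{-i\tau}R_{w\tau}c$ on $\mathcal U$. Uniqueness gives
$$Y_{\Phi_\tau c}(t)=R_{w\tau}Y_c(t+\tau). \tag{3.9}$$
In particular $Y_c$ is smooth in $t$. Put
$$\varpi(c)=Y_c(0)/|Y_c(0)|,\qquad f(c)=\varpi_*X(c).$$

For $\epsilon=0$ we have $\varpi=a$ and $f=b+w\,e_3\times a$, which is (3.7). So for small $\epsilon$, the map $\varpi:\mathcal U\to S^2$ is a circle bundle and $f$ is a regular system. By uniqueness again, it is invariant under $R_{2\pi/m}$ and under the antipodal map.

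It has abnormal extremals. If $w>1$, the Hamiltonian of (3.7) takes negative values, and this persists. If $w=1$, then $X$, and hence $f$, vanishes at $c=e_1-ie_2$.

*The curvature is one.* Fix $c\in\mathcal U$. Let $\ell(t)$ be the differential of $\phi\circ R_{wt}$ at $Y_c(t)$. It is $\pi$-periodic and of size $O(|\epsilon|)$ in $H^1$. The tangent space $T_c\mathcal C$ is the complex plane $\{\gamma:c\cdot\gamma=0\}$. The derivative of $Y_c$ in the direction $\gamma$ is the unique solution $J\in\mathcal B_-$ of
$$J+\mathcal H[\ell J]e_3=\operatorname{Re}(\gamma e^{-it}). \tag{3.10}$$

For $\nu\in\mathbb R^3$, let $Q\in\mathcal B_+$ be the unique solution of $Q+\mathcal H[\ell Q]e_3=\nu$. Let $\mu$ be the mean of $\ell Q$, and put $\gamma=\nu+i\mu e_3$. The equation $c\cdot\gamma=0$ imposes two real linear conditions on $\nu$, so we can fix a solution $\nu\ne0$.

The function $\ell Q$ has only even frequencies, and therefore
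$$\mathcal H[e^{-it}\ell Q]=e^{-it}\big(\mathcal H[\ell Q]+i\mu\big).$$
By (3.10), for every $\zeta\in\mathbb C$ the derivative of $Y_c$ in the direction $\zeta\gamma$ is $\operatorname{Re}(\zeta e^{-it})Q(t)$. For $\zeta=ie^{i\tau}$ it equals
$$\sin(t-\tau)\,Q(t). \tag{3.11}$$

For small $\epsilon$ we have $|\mu|<|\nu|$, so $\gamma\cdot\gamma\ne0$ and $c\notin\mathbb C\gamma$. Thus $\mathbb C\gamma$ projects isomorphically onto a plane $P\subset T_c\mathcal U$. Let $v_\tau=\cos\tau\,v_0+\sin\tau\,v_{\pi/2}$ be the image of $ie^{i\tau}\gamma$. By (3.9) and (3.11), $v_\tau$ spans the kernel of $d(\varpi\circ\Phi_\tau)$ at $c$.

Identify $\mathcal U$ with $T_0^*S^2/\mathbb R_+$ through the outer conormals of the indicatrices. If $\partial_u$ spans the vertical direction, the canonical contact plane is spanned by $\partial_u$ and $[X,\partial_u]$. Its pull-back by $\Phi_\tau$ at $c$ is therefore spanned by $v_\tau$ and $\partial_\tau v_\tau$. It equals $P$ for every $\tau$, so $X$ is a contact vector field.

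The contact Hamiltonian of $X$ is $\langle p,f\rangle=h$. A contact field is determined by its Hamiltonian, so $\Phi$ is the projectivized extremal flow.

Modulo $E$, the pull-back $(e^{\tau\vec h})^*V$ at a covector over $c$ is thus $\lambda(\tau)v_\tau$ for some function $\lambda$. The identity $\sigma(V,H)=-1$ gives $\lambda^2\sigma(v_0,v_{\pi/2})=-1$, so $\lambda$ is constant. Hence $\ddot V\equiv-V$ modulo $E$, that is, $\kappa=1$.

*The indicatrix at the pole.* By (3.8), the fibre $\varpi^{-1}(e_3)$ consists of the points $c=e_3+ib$ with $b=(\cos\theta,\sin\theta,0)$. For them $f(c)=b/F(\theta)$, where
$$F(\theta)=Y_c(0)\cdot e_3=1-\mathcal H\big[\phi(R_{wt}Y_c)\big](0).$$
On the unperturbed solution $Y_c=e_3\cos t+b\sin t$ we have
$$\phi_n(R_{wt}Y_c)=\operatorname{Re}\big(e^{in\theta}g_n(t)\big),\qquad g_n(t)=e^{inwt}\sin^nt\,\cos^{nw-n+1}t .$$
All frequencies of $g_n$ are odd. The only negative one is $-1$, with coefficient $i^n2^{-nw-1}$. Since $g_n(0)=0$, we get $(\mathcal Hg_n)(0)=i^{n+1}2^{-nw}$. Therefore
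$$F(\theta)=1-\sum_{j=1}^N\epsilon_j\,2^{-jmw}\operatorname{Re}\big(i^{jm+1}e^{ijm\theta}\big)+O(|\epsilon|^2). \tag{3.12}$$

*Invariants and symmetries.* For $\epsilon=0$ the centroid field $W$ has two nondegenerate zeros, the poles. Invariance under $R_{2\pi/m}$ shows that the poles remain its only zeros for small $\epsilon$. Since $m\ge3$, it also shows that $g$ is a multiple of the round metric at the poles.

A feedback equivalence between two of our systems therefore sends poles to poles, and its differential there is a similarity. Composing with the antipodal map if necessary, we see that the ratios of Fourier coefficients
$$I_j=|\hat F(jm)|/\hat F(0),\qquad j=1,\dots,N,$$
are feedback invariants.

By (3.12), at $\epsilon=(\delta,\dots,\delta)$ with $\delta>0$ small, they are nonzero. Their Jacobian matrix there differs by $O(\delta)$ from a fixed invertible diagonal matrix. So the systems with $\epsilon$ near this point are pairwise inequivalent.

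The flow of a symmetry of such a system consists of isometries of $g$ fixing $e_3$. It acts on $T_{e_3}S^2$ by a one-parameter group of rotations preserving the nonconstant function $F$. This group is trivial, so the flow is trivial. The construction is now complete.

**Theorem 3.6.** *For every rational $w\ge1$ and every $N\ge1$ there is a smooth $N$-parameter family of regular systems on $S^2$, arbitrarily $C^\infty$-close to (3.7) and pairwise not feedback equivalent, which have curvature one, have abnormal extremals, and have no nonzero symmetry. Their abnormal extremals are not removable. These systems descend to $\mathbb RP^2$ with the same properties.*
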